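# Multi-Group Fairness Forces Individual Arbitrariness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk score used on people should be calibrated, should be unbiased on protected groups (multiaccurate), and should not change much when the model is retrained. For $k$ binary attributes and a small fixed tolerance, any two of these properties can be guaranteed with $O(\log k)$ samples. We prove that guaranteeing all three takes $2^{\Theta(k)}$ samples. With subexponentially many samples, every calibrated and multiaccurate procedure has a population on which individual scores have mean variance $1/16-o(1)$ under retraining. This is the largest variance that calibration permits. We determine the exact trade-off between this variance and underconfidence, and show that ensembling attains it. For an arbitrary family of groups, the sample complexity is essentially the number of their intersections. For kernel classes it is governed by packing numbers, so the curse of dimensionality returns. Finally, we show that a continuous one-sided calibration test avoids the exponential cost if and only if it is non-increasing. This yields omnipredictors whose scores agree across independent training runs.

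## 1 Introduction

Long's thesis [1] studies two requirements on predictive models. The first is low *arbitrariness*: a person's score should not depend on accidents of training. The thesis finds that popular fairness interventions increase arbitrariness, proposes ensembling as a remedy, and asks whether ensembles provably remain fair [2]. The second is *multi-group fairness*. Here the thesis enforces multiaccuracy over a reproducing kernel Hilbert space (RKHS), recalibrates the result, and leaves open a method with multicalibration guarantees [3].

The two requirements are presented as complementary, which suggests that a better algorithm could meet both. This paper asks whether one exists.

> *Can a training procedure be calibrated and multiaccurate, and still give each person nearly the same score every time it is run?*

We show that it cannot, unless it has enough data to learn every intersection of the groups separately. Avoiding that cost is the main reason to use multi-group fairness. For $k$ binary attributes and a small constant tolerance, the picture is as follows.

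| Guarantees required on every population | Samples |
|---|---|
| Calibrated and non-arbitrary | $O(1)$, by predicting the base rate |
| Calibrated and multiaccurate | $O(\log k)$ [4, 6] |
| Multiaccurate and non-arbitrary | $O(\log k)$, by ensembling |
| **Calibrated, multiaccurate and non-arbitrary** | $2^{\Theta(k)}$ (Sections 3 and 4) |
| **Not overconfident, multiaccurate and non-arbitrary** | $O(\log k)$ (Section 5) |

The lower bound applies to every procedure, with no restriction on the model class or on computation. It holds even when the labels are noiseless.

### 1.1 Main Contributions

1. We prove that calibration and multiaccuracy force the maximum possible arbitrariness at every subexponential sample size (Theorem 3.2 and Corollary 3.3).
2. We find the exact frontier between arbitrariness and underconfidence. Weighted ensembles attain all of it (Theorem 3.4).
3. We bound the cost of removing arbitrariness from both sides, for every finite family of groups and every normalized kernel. For general classes, the arbitrariness that no sample size removes is either $0$ or $1/16$ (Section 4).
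4. We determine which calibration tests avoid the exponential cost, and give a non-arbitrary learner that passes all of them at once (Section 5).

### 1.2 Related Works

**Multiplicity and agreement.** Predictive multiplicity was formalized in [10], and its role in fair classification is examined in [2, 11]. The orthogonality result of [2] constructs particular fair models that disagree. It does not rule out a procedure that selects fair models consistently. Roth, Tolbert and Weinstein [13] reconcile two given models by updating them jointly; see also [14]. The closest positive results are those of Eaton et al. [12]. They bound the disagreement of independently trained regressors, in the metric used here, without requiring calibration. Ranjan and Gneiting [15] showed that averaging distinct calibrated forecasts produces underconfidence. We show that, in the worst case, every multiaccurate method of reducing variance pays the same price as averaging.

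**Multi-group fairness.** Multicalibration and multiaccuracy originate in [4, 5], and calibrated multiaccuracy in [6]. Their sample complexities are studied in [7, 8, 9] and grow at most logarithmically with the number of groups. Noarov and Roth [8] obtain deterministic predictors and also remove training randomness. Our lower bound covers such procedures, since their output still depends on the sample.

**Replicability.** Replicable algorithms [16] agree across datasets when the runs share a seed. The idea of applying topology to the continuous dependence of a learner on its population comes from [17, 18]. The closest lower bound is that of Hopkins, Impagliazzo and Ye [19], who use the Poincaré–Miranda theorem to show that approximately replicable agnostic classification needs shared randomness. These obstructions concern discrete outputs or exact agreement. Real-valued scores can always be stabilized by averaging, and our task is solvable on every finite domain. We therefore need a different argument, one that bounds the sample size.

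**Omniprediction.** Omnipredictors were introduced in [20], and their relation to calibration is developed in [6, 21, 22]. Section 5 uses the regret decomposition of [6], the midpoint argument of [12], and the principle that near-optimal squared loss certifies calibration-type conditions [23].

## 2 Problem Formulation

**Training procedures.** A *population* is a distribution $P$ of $(X,Y)\in\mathcal X\times\{0,1\}$. A *training procedure* $\mathcal T$ maps $n\ge1$ i.i.d. samples from $P$ and an independent seed to a predictor $f:\mathcal X\to[0,1]$. We write $\mathbb E$ and $\operatorname{Var}$ for the mean and variance over the sample and seed, and $\mathbb E_P$ for the mean over a fresh pair $(X,Y)$. Let $\bar f_P(x)=\mathbb E f(x)$. All functions and suprema are assumed measurable.

**Definition 2.1 (Arbitrariness).** If $f,f'$ come from independent runs of $\mathcal T$ on $P$, set
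$$\mathsf{Arb}(\mathcal T,P)=\mathbb E_P\operatorname{Var}f(X)=\tfrac12\,\mathbb E\,\mathbb E_P\big(f(X)-f'(X)\big)^2 .$$

This is the mean square of the score standard deviation of [2], except that a new run also draws new data, as in [11, 12].

**Groups.** Let $\mathcal C$ be a class of functions $\mathcal X\to[-1,1]$ containing the constant $1$. Let $\overline{\mathcal C}$ be the convex hull of $\mathcal C\cup-\mathcal C$. A group is encoded by its $\pm1$-valued membership function. Our running example $\mathcal C_k$ consists of the constant and the $k$ coordinate functions on $\mathcal X=\{\pm1\}^k$.

**Definition 2.2 (Fairness and calibration errors).** With $\varphi$ ranging over functions $[0,1]\to[-1,1]$, define
$$
\begin{aligned}
\mathsf{MA}(\mathcal T,P)&=\mathbb E\sup_{c\in\mathcal C}\big|\mathbb E_P[c(X)(Y-f(X))]\big| &&\text{(multiaccuracy error)},\\
\mathsf{Cal}(\mathcal T,P)&=\mathbb E\sup_{\varphi}\ \mathbb E_P[\varphi(f(X))(Y-f(X))] &&\text{(calibration error)},\\
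\mathsf{Over}(\mathcal T,P)&=\mathbb E\sup_{\varphi\text{ non-increasing}}\mathbb E_P[\varphi(f(X))(Y-f(X))] &&\text{(overconfidence)},\\
\mathsf{Und}(\mathcal T,P)&=\mathbb E\,\mathbb E_P[(f(X)-\tfrac12)(Y-f(X))] &&\text{(underconfidence)}.
\end{aligned}
$$
Omitting $P$ from any of these quantities, or from $\mathsf{Arb}$, means taking the supremum over populations.

Underconfidence is a single signed moment, and $|\mathsf{Und}(\mathcal T,P)|\le\frac12\mathsf{Cal}(\mathcal T,P)$. Our main lower bound uses no other aspect of calibration. It therefore applies to multicalibration and to its smooth relaxations.

**Proposition 2.3 (Calibration caps arbitrariness).** For all $\mathcal T$ and $P$,
$$\mathsf{Arb}(\mathcal T,P)+\mathsf{Und}(\mathcal T,P)=\mathbb E_P\big[(\bar f_P(X)-\tfrac12)(Y-\bar f_P(X))\big]\le\tfrac1{16}.\tag{1}$$
In particular, $\mathsf{Arb}(\mathcal T)\le\frac1{16}+\frac12\mathsf{Cal}(\mathcal T)$.

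A variance of $1/16$ corresponds to a standard deviation of 25 percentage points. All proofs are in the appendices.

## 3 The Arbitrariness Cost of Multi-Group Fairness

### 3.1 A Lower Bound for All Training Procedures

The bound depends on how many individuals the class can single out one after another.

**Definition 3.1 (Isolated sequence).** Let $0\le\delta<1$ and $B\ge1$. Points $x_1,\dots,x_N$ are *$(\delta,B)$-isolated* if there are $c_1,\dots,c_N\in B\,\overline{\mathcal C}$ such that
$$c_j(x_j)=1\qquad\text{and}\qquad|c_j(x_i)|\le\delta\quad\text{for all }i>j.$$

This is much weaker than shattering. Threshold groups on $\mathbb R$ have VC dimension one, yet they have $(0,1)$-isolated sequences of every length.

**Theorem 3.2 (Fairness forces arbitrariness).** Let $x_1,\dots,x_N$ be $(\delta,B)$-isolated, and let $\mathcal T$ use $n\le N/50$ samples. Then there is a population $P$ on these points, with $Y$ a deterministic function of $X$, such that
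$$\mathsf{Arb}(\mathcal T,P)+\mathsf{Und}(\mathcal T,P)+B\cdot\mathsf{MA}(\mathcal T,P)\ \ge\ \frac1{16}\left(\frac{1-\delta}{1+\delta}\right)^2 .$$

The idea is easiest to see when $\delta=0$. Fix a labeling of the points, and call a point *learned* if its mean score is within $1/4$ of its label. A point exactly on this boundary contributes the maximal value $1/16$ to (1).

Now consider *equilibrium* populations, which put their mass only on points with the largest contribution. If the theorem failed, no point could lie on the boundary at an equilibrium, even a point of zero mass. Each equilibrium would then have a well-defined set of learned points. Adding a multiaccuracy test to the contributions forces any chosen point to be learned. A fixed point index computation combines these separate facts into one equilibrium at which *all* points are learned. Since the labeling was arbitrary, $n$ samples would encode any of $2^N$ labelings. This is impossible for $n\le N/50$.

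**Corollary 3.3 (Binary attributes).** For the class $\mathcal C_k$, every procedure with $\ln(50n)<k/4$ satisfies
$$\mathsf{Arb}(\mathcal T)+\mathsf{Und}(\mathcal T)+\mathsf{MA}(\mathcal T)\ \ge\ \frac1{16}-\frac12\sqrt{\frac{\ln(50n)}{k}} .$$
Hence, if $n=e^{o(k)}$ and $\mathsf{Cal},\mathsf{MA}\to0$ as $k\to\infty$, then $\mathsf{Arb}\to1/16$.

Sharing a seed does not remove this variance. If runs with a common seed agree across datasets, the law of total variance shows that the variance comes from the choice of seed. That is the form of arbitrariness measured in [2].

### 3.2 The Exact Trade-off and the Optimality of Ensembling

Call $(a,u)\in[0,\infty)^2$ *attainable* if there are procedures $\mathcal T_k$ for $\mathcal C_k$, using $e^{o(k)}$ samples, with
$$\mathsf{MA}(\mathcal T_k)\to0,\qquad\limsup_k\mathsf{Arb}(\mathcal T_k)\le a,\qquad\limsup_k\mathsf{Und}(\mathcal T_k)\le u.$$

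**Theorem 3.4 (Arbitrariness–underconfidence frontier).** The pair $(a,u)$ is attainable if and only if $a+u\ge1/16$. Every attainable pair is attained by a weighted average of independently trained calibrated and multiaccurate predictors. Any sample sizes $n_k$ with $n_k/\ln k\to\infty$ suffice.

This answers the question about ensembles in [2] for calibration-based fairness. Ensembling preserves multiaccuracy and turns each unit of variance it removes into a unit of underconfidence. In the worst case, no other method does better.

## 4 Sample Complexity of Non-Arbitrary Fair Prediction

For $\varepsilon\in(0,1)$, let $n^\star(\mathcal C,\varepsilon)$ be the least sample size of a procedure with $\mathsf{Cal}$, $\mathsf{MA}$ and $\mathsf{Arb}$ all at most $\varepsilon$. Define the pseudometric
$$d_{\mathcal C}(x,x')=\sup_{c\in\mathcal C}|c(x)-c(x')|.$$
For a family of groups, a *cell* is a class of points at distance zero from one another, that is, a nonempty region of the Venn diagram.

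**Theorem 4.1 (Every intersection must be paid for).** Let $\mathcal C$ be any family of groups with $N$ cells, $2\le N<\infty$. Then $n^\star(\mathcal C,\varepsilon)\le\lceil N/\varepsilon^2\rceil$ for all $\varepsilon$, and
$$n^\star(\mathcal C,\varepsilon)>N/50\qquad\text{whenever}\qquad\varepsilon<\frac1{160(\log_2N)^2}.$$
Moreover, $n^\star(\mathcal C_k,\varepsilon)=2^{\Theta(k)}$ for every fixed $\varepsilon<1/40$.

Kernel multiaccuracy error can be estimated at a rate independent of the dimension [3]. Learning with all three guarantees behaves differently. Let $\mathsf{Pack}(r)$ be the largest number of points with pairwise $d_{\mathcal C}$-distances at least $r$.

**Theorem 4.2 (Kernel classes).** Let $\mathcal C$ be the unit ball of an RKHS whose kernel satisfies $\kappa(x,x)=1$, together with the constant $1$. For $\varepsilon\le1/256$,
$$\tfrac1{50}\,\mathsf{Pack}(8\varepsilon^{1/4})\ \le\ n^\star(\mathcal C,\varepsilon)\ \le\ \big\lceil2\,\mathsf{Pack}(\varepsilon/4)/\varepsilon^2\big\rceil .$$

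For a Gaussian kernel of fixed bandwidth on $[0,1]^d$, this gives $n^\star=\Omega(\varepsilon^{-d/4})$ as $\varepsilon\to0$. On all of $\mathbb R^d$, no finite sample size suffices for small $\varepsilon$. The last fact is an instance of a general law.

**Theorem 4.3 (All or nothing).** Suppose that for every $\varepsilon>0$ some procedure has $\mathsf{Cal},\mathsf{MA}\le\varepsilon$ for $\mathcal C$. Then, with the infimum taken over procedures of all sample sizes,
$$\lim_{\varepsilon\downarrow0}\ \inf\{\mathsf{Arb}(\mathcal T):\mathsf{Cal}(\mathcal T),\mathsf{MA}(\mathcal T)\le\varepsilon\}=
\begin{cases}0&\text{if }(\mathcal X,d_{\mathcal C})\text{ is totally bounded},\\ 1/16&\text{otherwise.}\end{cases}$$

The second case includes the groups $\{x\le t\}$ defined by a single real attribute.

## 5 One-Sided Calibration without Arbitrariness

A non-arbitrary multiaccurate procedure with limited data must sometimes be underconfident. We now show that it need never be overconfident.

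The reason is that overconfidence is corrected by moving scores closer together. Such maps are 1-Lipschitz, so they do not increase Rademacher complexity. We can therefore build one convex class that is nearly closed under all the required corrections and is still learnable.

Fix an integer $M\ge2$. Put $\eta=M^{-2}$, $\gamma=M^{-4}$ and $G=\{0,\eta,2\eta,\dots,1\}$. For $t\in G$, let $\rho_t(v)$ be $(v-t)/\eta$ clipped to $[-1,1]$. An *update* is one of the maps
$$h\mapsto\operatorname{clip}_{[0,1]}(h+\eta c)\quad(c\in\overline{\mathcal C}),\qquad\qquad h\mapsto h-\eta\,\rho_t(h)\quad(t\in G).$$
The second map moves each score toward $t$ by at most $\eta$. Define $\mathcal K_0=\{0\}$ and
$$\mathcal K_{l+1}=\operatorname{conv}\big(\{0\}\cup\{(1-\gamma)Uh:\ h\in\mathcal K_l,\ U\text{ an update}\}\big),\qquad\mathcal K=\bigcup_{l\ge0}\mathcal K_l .$$

> **Algorithm 1.**
> 1. Find $\hat h\in\mathcal K$ whose empirical squared loss is within $\gamma$ of the infimum over $\mathcal K$.
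> 2. Draw $J$ uniformly from $\{0,\dots,M-1\}$, and let $G_J=\{i\eta\in G:i\equiv J\bmod M\}$.
> 3. Output the predictor $f$ that rounds $\hat h$ down to $G_J\cup\{0\}$.

Different runs draw $J$ independently. With $\sigma_i$ independent uniform signs, let
$$\mathfrak R_n(\mathcal C)=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{c\in\mathcal C}\Big|\frac1n\sum_i\sigma_ic(x_i)\Big|.$$

**Theorem 5.1 (Guarantees of Algorithm 1).** If $\eta\,\mathfrak R_n(\mathcal C)+\sqrt{2\ln(M^2+3)/n}\le\gamma^2/4$, then Algorithm 1 satisfies
$$\mathsf{MA}\le3/M,\qquad\mathsf{Over}\le5/M,\qquad\mathsf{Arb}\le4/M^2 .$$

If $\mathfrak R_n(\mathcal C)=O(\sqrt{D/n})$, then $n=O(M^{12}D+M^{16}\ln M)$ suffices. Standard bounds give $D=\ln(2|\mathcal C|)$ for finite classes, $D$ equal to the VC dimension for families of groups, and $D=1$ for the kernel classes of Theorem 4.2.

These one-sided guarantees are enough for decision-making. For a loss $\ell(a,y)\in[0,1]$, write $\partial\ell(a)=\ell(a,1)-\ell(a,0)$. Consider losses for which each score $v$ has a best response $a_\ell(v)\in\arg\min_a\{\ell(a,0)+v\,\partial\ell(a)\}$.

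**Corollary 5.2 (Non-arbitrary omniprediction).** Under the condition of Theorem 5.1,
$$\mathbb E\sup_{\ell,h}\ \mathbb E_P\big[\ell(a_\ell(f(X)),Y)-\ell(h(X),Y)\big]\le8/M,$$
where the supremum is over all such losses $\ell$ and all decision rules $h$ with $\partial\ell\circ h\in\overline{\mathcal C}$.

No further continuous test can be added to Theorem 5.1. For a fixed $\varphi$, put
$$\mathsf{Bias}_\varphi(\mathcal T)=\sup_P\mathbb E\,\mathbb E_P[\varphi(f(X))(Y-f(X))].$$

**Theorem 5.3 (Dichotomy of calibration tests).** Let $\varphi:[0,1]\to[-1,1]$ be continuous, and consider the requirement $\mathsf{MA},\mathsf{Arb},\mathsf{Bias}_\varphi\le\varepsilon$ for $\mathcal C_k$.

1. If $\varphi$ is non-increasing, then for every fixed $\varepsilon>0$ it can be met with $O(\log k)$ samples.
2. Otherwise, there is an $\varepsilon>0$, depending only on $\varphi$, for which it needs $2^{\Omega(k)}$ samples.

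## 6 Conclusion

For calibrated multi-group fairness, arbitrariness is a consequence of the guarantee itself, and no choice of algorithm avoids it. A designer who wants multiaccuracy on every population must accept arbitrary scores, accept underconfident scores, or collect data in proportion to the number of intersections. The second option is compatible with near-optimal decisions for many losses at once.

**Limitations.** The lower bounds are worst-case statements, and the hard population depends on the procedure and its sample size. They do not say how often such populations arise in practice. Algorithm 1 is not claimed to be computationally efficient, and we have not optimized its exponents. It stabilizes scores, but decisions for scores near a threshold can still vary.

**Future directions.** Our proofs vary the distribution of the features, so they do not cover a fixed, known feature distribution. It would also be useful to know whether the guarantees of Theorem 5.1 can be obtained in polynomial time.

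## Appendix A: Proofs of Sections 2 and 3

### A.1 Proof of Proposition 2.3

Fix $(x,y)$ and put $m=\bar f_P(x)$. Expanding the quadratic gives
$$\mathbb E[(f(x)-\tfrac12)(y-f(x))]=(m-\tfrac12)(y-m)-\operatorname{Var}f(x).$$
Integrating over $P$ gives the identity. For $y\in\{0,1\}$, the maximum of $(m-\frac12)(y-m)$ over $m$ is $\frac14(y-\frac12)^2=\frac1{16}$. The last claim follows from $\mathsf{Und}(\mathcal T,P)\ge-\frac12\mathsf{Cal}(\mathcal T,P)$. ∎

### A.2 An Equilibrium Lemma

Let $\Delta$ be the probability simplex in $\mathbb R^N$, with its relative topology. We use the classical fixed point index [24, §11]. It assigns an integer $\operatorname{ind}(\Gamma,U)$ to each continuous $\Gamma:\Delta\to\Delta$ and each open $U\subseteq\Delta$ whose boundary contains no fixed point of $\Gamma$. It has the following properties.

- **Normalization.** $\operatorname{ind}(\Gamma,\Delta)=1$.
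- **Additivity.** If finitely many disjoint open subsets of $U$ contain all fixed points in $U$, their indices sum to $\operatorname{ind}(\Gamma,U)$. In particular, a set without fixed points has index $0$.
- **Homotopy invariance.** If $\Gamma_t(q)$ is continuous in $(t,q)\in[0,1]\times\Delta$ and no $\Gamma_t$ has a fixed point on the boundary of $U$, then $\operatorname{ind}(\Gamma_0,U)=\operatorname{ind}(\Gamma_1,U)$.

Call $q\in\Delta$ an *equilibrium* of $\pi:\Delta\to\mathbb R^N$ if $\pi_i(q)\le\langle q,\pi(q)\rangle$ for every $i\in[N]$.

**Lemma A.1.** Let $r:\Delta\to\mathbb R^N$ be continuous. For each $j\in[N]$, let $\pi^{j,t}(q)\in\mathbb R^N$ be continuous in $(t,q)\in[0,1]\times\Delta$, with $\pi^{j,0}$ independent of $j$. Suppose that, for all $j$ and $t$, every equilibrium $q$ of $\pi^{j,t}$ satisfies

- (a) $r_i(q)\ne0$ for all $i\ge j$;
- (b) $r_j(q)>0$ if $t=1$.

Then some $q\in\Delta$ has $r_i(q)>0$ for all $i\in[N]$.

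*Proof.* Let $\Gamma^{j,t}(q)$ be the Euclidean projection of $q+\pi^{j,t}(q)$ onto $\Delta$. A point $q$ is fixed exactly when $\langle\pi^{j,t}(q),q'-q\rangle\le0$ for all $q'\in\Delta$, that is, when it is an equilibrium. Write $\Gamma=\Gamma^{j,0}$. By (a) with $j=1$, no $r_i$ vanishes at a fixed point of $\Gamma$.

For $A,S\subseteq[N]$, define the open sets
$$U_A=\{q:r_i(q)<0\text{ for }i\in A\},\qquad V_S=\{q:r_i(q)<0\text{ for }i\in S,\ r_i(q)>0\text{ for }i\notin S\}.$$
Their boundaries contain no fixed point of $\Gamma$. Since $U_\emptyset=\Delta$, we have $\operatorname{ind}(\Gamma,U_\emptyset)=1$.

Let $A\ne\emptyset$ and $j=\min A$. At any boundary point of $U_A$, some $r_i$ with $i\in A$ vanishes, and $i\ge j$. By (a), no $\Gamma^{j,t}$ fixes such a point. By (b), $\Gamma^{j,1}$ has no fixed point in $U_A$. Hence
$$\operatorname{ind}(\Gamma,U_A)=\operatorname{ind}(\Gamma^{j,1},U_A)=0.$$

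Additivity gives $\operatorname{ind}(\Gamma,U_A)=\sum_{S\supseteq A}\operatorname{ind}(\Gamma,V_S)$ for every $A$. By inclusion–exclusion,
$$\operatorname{ind}(\Gamma,V_\emptyset)=\sum_{A\subseteq[N]}(-1)^{|A|}\operatorname{ind}(\Gamma,U_A)=1.$$
Thus $V_\emptyset$ is nonempty. ∎

### A.3 A Counting Lemma

The next lemma is a form of the usual counting bound for sample compression. Put $H(\alpha)=\alpha\ln\big(e(2+\alpha)/\alpha\big)$. This function is increasing on $(0,\infty)$ and tends to $0$ as $\alpha\downarrow0$. Also, $H(1/50)=(1+\ln101)/50<1/8$.

**Lemma A.2.** Let $x_1,\dots,x_N$ be distinct, $u\in[0,1]$, $s>0$ and $w=\max(u,1-u)$. Let $\mathcal T$ use $n$ samples. Suppose that for every $g\in\{\pm1\}^N$ there is a population $P$ on these points with $g_i(\bar f_P(x_i)-u)\ge s$ for all $i$. Then
$$H(n/N)\ge\frac{s^2}{2w^2}.$$

*Proof.* Let $Z$ be a multiset of $n$ elements of $\{x_1,\dots,x_N\}\times\{0,1\}$. Let $a_Z(i)\in[-w,w]$ be the mean of $f(x_i)-u$ when $\mathcal T$ receives $Z$ in uniformly random order. This vector does not depend on $P$. By exchangeability of the sample, $(\bar f_P(x_i)-u)_i$ is a convex combination of the vectors $a_Z$. So for every $g$ there is a $Z$ with $\langle g,a_Z\rangle\ge sN$.

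By Hoeffding's inequality, one $Z$ serves at most a fraction $\exp(-s^2N/(2w^2))$ of the sign vectors. The number of multisets is at most
$$\binom{2N+n}{n}\le\Big(\frac{e(2N+n)}n\Big)^n=e^{NH(n/N)}.$$
The product of these two quantities must be at least $1$. ∎

### A.4 Proof of Theorem 3.2

Put $\beta=(1-\delta)/(1+\delta)\in(0,1]$ and $\theta=1+\beta$. Then $\theta\le2$ and $\delta\theta=1-\beta$. Suppose, for a contradiction, that
$$\mathsf{Arb}(\mathcal T,P)+\mathsf{Und}(\mathcal T,P)+B\,\mathsf{MA}(\mathcal T,P)<\beta^2/16\tag{2}$$
for every population on $x_1,\dots,x_N$ with deterministic labels. These points are distinct because $\delta<1$.

Fix $g\in\{\pm1\}^N$ and put $y_i=(1+g_i)/2$. For $q\in\Delta$, let $P_q$ give mass $q_i$ to $(x_i,y_i)$. Define the margins
$$\mu_i(q)=g_i\big(2\bar f_{P_q}(x_i)-1\big)\in[-1,1].$$
Each $\mu_i$ is a polynomial in $q$, as one sees by summing over the possible samples. We apply Lemma A.1 with
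$$\pi^{j,t}_i(q)=\big(1-\mu_i(q)\big)\big(\mu_i(q)+t\theta\,g_ig_j\,c_j(x_i)\big),\qquad r_i(q)=\mu_i(q)-(1-\beta/2).$$

**Payoffs at an equilibrium.** We have $y_i-\bar f_{P_q}(x_i)=g_i(1-\mu_i)/2$ and $\bar f_{P_q}(x_i)-\frac12=g_i\mu_i/2$. Identity (1) therefore gives
$$\langle q,\pi^{j,t}(q)\rangle=4\big(\mathsf{Arb}(\mathcal T,P_q)+\mathsf{Und}(\mathcal T,P_q)\big)+2t\theta g_j\,\mathbb E_{P_q}\big[c_j(X)(Y-\bar f_{P_q}(X))\big].$$
Since $c_j\in B\overline{\mathcal C}$, the last term is at most $4B\,\mathsf{MA}(\mathcal T,P_q)$. By (2), every equilibrium $q$ of $\pi^{j,t}$ satisfies
$$\pi_i^{j,t}(q)<\beta^2/4\qquad\text{for all }i\in[N].\tag{3}$$

**Condition (a).** Let $i\ge j$. Then $t\theta g_ig_jc_j(x_i)\ge-(1-\beta)$. For $i>j$ this follows from isolation, and for $i=j$ the term is nonnegative. If $r_i(q)=0$, then
$$\pi_i^{j,t}(q)\ge\frac\beta2\Big(1-\frac\beta2-(1-\beta)\Big)=\frac{\beta^2}4,$$
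which contradicts (3).

**Condition (b).** If $r_j(q)\le0$, then $1-\mu_j\ge\beta/2$. Also $\mu_j+\theta\ge\beta$. Thus $\pi_j^{j,1}(q)\ge\beta^2/2$, which again contradicts (3).

**Conclusion.** Lemma A.1 gives a $q$ with $\mu_i(q)>1-\beta/2\ge\frac12$ for all $i$. Hence $g_i(\bar f_{P_q}(x_i)-\frac12)\ge\frac14$ for all $i$. Such a $q$ exists for every $g$. Lemma A.2 with $u=\frac12$ and $s=\frac14$ yields $H(n/N)\ge\frac18$. So $n>N/50$, a contradiction. ∎

### A.5 Proof of Corollary 3.3

Let $0<\delta<1$ and $N\le e^{\delta^2k/4}$. Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm1\}^k$. By Hoeffding's inequality and a union bound, the probability that some pair has $|\langle x_i,x_j\rangle|>\delta k$ is at most $N(N-1)e^{-\delta^2k/2}<1$. The functions $c_j=\langle x_j,\cdot\rangle/k$ lie in $\overline{\mathcal C_k}$. Therefore
$$\mathcal C_k\text{ has a }(\delta,1)\text{-isolated sequence of length }\lfloor e^{\delta^2k/4}\rfloor.\tag{4}$$

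Take $\delta=2\sqrt{\ln(50n)/k}<1$, so that this length is $50n$. Apply Theorem 3.2 and use
$$\Big(\frac{1-\delta}{1+\delta}\Big)^2=1-\frac{4\delta}{(1+\delta)^2}\ge1-4\delta.$$
The limit statement follows by combining this bound with Proposition 2.3. ∎

### A.6 Proof of Theorem 3.4

Necessity follows from Corollary 3.3.

For sufficiency we use the following known result [4, 6]; see [8, 9] for sharp rates. For finite $\mathcal C$ and $\varepsilon>0$, there is a procedure $\mathcal T$ using $\mathrm{poly}(1/\varepsilon)\ln(2|\mathcal C|)$ samples with $\mathsf{Cal}(\mathcal T),\mathsf{MA}(\mathcal T)\le\varepsilon$. The usual high-probability statement gives this form because both errors are bounded by $1$.

Let $\lambda$ be a probability vector of length $m$. Let $\mathcal T_\lambda$ output $\sum_l\lambda_lf_l$, where the $f_l$ come from independent runs of $\mathcal T$ on fresh samples. Convexity gives $\mathsf{MA}(\mathcal T_\lambda)\le\varepsilon$. The mean predictor is unchanged, so independence and (1) give
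$$\mathsf{Arb}(\mathcal T_\lambda,P)=\|\lambda\|_2^2\,\mathsf{Arb}(\mathcal T,P),\qquad
\mathsf{Und}(\mathcal T_\lambda,P)=\mathsf{Und}(\mathcal T,P)+(1-\|\lambda\|_2^2)\,\mathsf{Arb}(\mathcal T,P).$$
By Proposition 2.3,
$$\mathsf{Arb}(\mathcal T_\lambda)\le\frac{\|\lambda\|_2^2}{16}+\frac\varepsilon2,\qquad\mathsf{Und}(\mathcal T_\lambda)\le\frac{1-\|\lambda\|_2^2}{16}+\varepsilon .$$

The quantity $\|\lambda\|_2^2$ takes every value in $[1/m,1]$. If $a>0$, fix $\lambda$ with $\|\lambda\|_2^2=\min(16a,1)$. If $a=0$, use uniform weights with $m\to\infty$. Since $n_k/\ln k\to\infty$, we can let $\varepsilon\to0$, and $m\to\infty$ when needed, slowly enough to use at most $n_k$ samples. ∎

## Appendix B: Proofs of Section 4

Theorem 3.2 has the following consequence. If there is a $(\delta,1)$-isolated sequence of length $N$, then
$$\varepsilon<\frac{(1-\delta)^2}{160}\quad\Longrightarrow\quad n^\star(\mathcal C,\varepsilon)>\frac N{50}.\tag{5}$$
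Indeed, when all three errors are at most $\varepsilon$, the left side in Theorem 3.2 is at most $5\varepsilon/2$. The right side is at least $(1-\delta)^2/64$.

The upper bounds use the standard histogram estimator.

**Lemma B.1.** If $\mathcal X$ has a partition into $m$ sets of $d_{\mathcal C}$-diameter at most $r$, then some procedure with $n$ samples has
$$\mathsf{Arb}\le\frac m{2n},\qquad\mathsf{Cal}\le\sqrt{\frac m{2n}},\qquad\mathsf{MA}\le r+\sqrt{\frac m{2n}}.$$

*Proof.* On each part, predict the average observed label, or $\frac12$ if there is no observation. Let $p(x)$ be the true mean label of the part containing $x$. A part of mass $q>0$ receives $W\sim\mathrm{Bin}(n,q)$ samples. The mean squared error there is at most
$$\mathbb E\frac1{4\max(W,1)}\le\mathbb E\frac1{2(W+1)}\le\frac1{2(n+1)q}.$$
Hence $\mathbb E\,\mathbb E_P(f-p)^2\le m/(2n)$, which bounds $\mathsf{Arb}$.

If $\psi:\mathcal X\to[-1,1]$ is constant on parts, then
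$$|\mathbb E_P[\psi(Y-f)]|=|\mathbb E_P[\psi(p-f)]|\le\|p-f\|_{L^2(P)}.$$
Each $\varphi\circ f$ is such a function, and each $c\in\mathcal C$ is uniformly within $r$ of one. Jensen's inequality completes the proof. ∎

### B.1 Proof of Theorem 4.1

The upper bound is Lemma B.1 with $r=0$.

For the lower bound we use the standard halving argument for teaching sets. Choose one representative of each cell and put $\Lambda=\log_2N$. Given a set $R$ of at least two representatives, choose a group that splits it and keep the smaller side. Repeat until a single point $x$ remains. This takes $l\le\Lambda$ steps.

The indicator of each kept side has the form $(1\pm c)/2\in\overline{\mathcal C}$. The average of these $l$ indicators equals $1$ at $x$ and lies in $[0,1-1/\Lambda]$ on $R\setminus\{x\}$. Append $x$ to the sequence, delete it from $R$, and continue. For the final point use the constant function.

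Starting from all $N$ representatives, we obtain a $(1-1/\Lambda,1)$-isolated sequence of length $N$. Now apply (5).

Finally, $\mathcal C_k$ has $2^k$ cells. For $\varepsilon<1/40$, Corollary 3.3 gives
$$\ln(50n^\star)\ge4\big(\tfrac1{16}-\tfrac{5\varepsilon}2\big)^2k.\qquad∎$$

### B.2 Proof of Theorem 4.2

Here $d_{\mathcal C}(x,x')^2=2-2\kappa(x,x')$. Let $x_1,\dots,x_N$ have pairwise distances at least $r=8\varepsilon^{1/4}\le2$. The functions
$$c_j=\tfrac12\big(1+\kappa(x_j,\cdot)\big)=1-\tfrac14d_{\mathcal C}(x_j,\cdot)^2$$
are nonnegative and lie in $\overline{\mathcal C}$. They show that the points are $(1-r^2/4,1)$-isolated. Since $(r^2/4)^2=256\varepsilon>160\varepsilon$, (5) gives the lower bound.

If $\mathsf{Pack}(\varepsilon/4)$ is finite, assign each point to a nearest member of a maximal $(\varepsilon/4)$-packing. The resulting parts have diameter at most $\varepsilon/2$, and Lemma B.1 gives the upper bound. ∎

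### B.3 Proof of Theorem 4.3

If the space is totally bounded, Lemma B.1 makes all three errors arbitrarily small.

Otherwise, there are $r\in(0,2)$ and an infinite set $I_1$ with pairwise distances greater than $r$. Fix $\delta\in(0,1)$. Given an infinite $I_j\subseteq I_1$, choose $x,x'\in I_j$ and $c\in\mathcal C$ with $|c(x)-c(x')|>r$. By the pigeonhole principle, there is $v\in[-1,1]$ such that
$$I_{j+1}=\{z\in I_j\setminus\{x,x'\}:|c(z)-v|\le\delta r/2\}$$
is infinite. One of $x,x'$, which we call $x_j$, satisfies $|c(x_j)-v|\ge r/2$. The function
$$c_j=\frac{c-v}{c(x_j)-v}\in\frac4r\,\overline{\mathcal C}$$
equals $1$ at $x_j$ and has absolute value at most $\delta$ on $I_{j+1}$.

So there are $(\delta,4/r)$-isolated sequences of every length. Apply Theorem 3.2 and let $\delta\downarrow0$. Every procedure, of any sample size, satisfies
$$\mathsf{Arb}(\mathcal T)\ge\tfrac1{16}-\tfrac12\mathsf{Cal}(\mathcal T)-\tfrac4r\,\mathsf{MA}(\mathcal T).$$
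Proposition 2.3 gives the matching upper bound. ∎

## Appendix C: Proofs of Section 5

### C.1 Proof of Theorem 5.1

By induction, the sets $\mathcal K_l$ increase with $l$ and consist of $[0,1]$-valued functions. Thus $\mathcal K$ is convex, and $(1-\gamma)Uh\in\mathcal K$ for every $h\in\mathcal K$ and every update $U$.

**Complexity of the class.** Fix $x_1,\dots,x_n$ and write $\hat{\mathfrak R}(\mathcal F)=\mathbb E_\sigma\sup_{h\in\mathcal F}\frac1n\sum_i\sigma_ih(x_i)$. This quantity is unchanged by taking convex hulls and is additive under Minkowski sums. It does not increase under composition with a 1-Lipschitz function [25, Ch. 26].

For $m$ classes of $[0,1]$-valued functions,
$$\hat{\mathfrak R}\Big(\bigcup_{i\le m}\mathcal F_i\Big)\le\max_i\hat{\mathfrak R}(\mathcal F_i)+\sqrt{\frac{2\ln m}n}.$$
Indeed, changing one sign changes each supremum by at most $2/n$. By the bounded differences inequality, each centered supremum is sub-Gaussian with variance proxy $1/n$, and the sub-Gaussian maximal inequality applies.

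Apart from the factor $1-\gamma$, the set generating $\mathcal K_{l+1}$ is a union of $M^2+3$ classes. These are $\{0\}$, the class $\operatorname{clip}_{[0,1]}(\mathcal K_l+\eta\overline{\mathcal C})$, and one 1-Lipschitz image of $\mathcal K_l$ for each $t\in G$. The hypothesis on $n$ gives
$$\hat{\mathfrak R}(\mathcal K_{l+1})\le(1-\gamma)\big(\hat{\mathfrak R}(\mathcal K_l)+\gamma^2/4\big).$$
By induction and monotone convergence, $\hat{\mathfrak R}(\mathcal K)\le\gamma/4$.

Let $L(h)=\mathbb E_P(Y-h(X))^2$ and $\mathcal E=L(\hat h)-\inf_{\mathcal K}L\ge0$. The squared loss is 2-Lipschitz on $[0,1]$. Symmetrization and contraction [25, Ch. 26] therefore give
$$\mathbb E\,\mathcal E\le\gamma+4\cdot\gamma/4=2\gamma.$$

**Arbitrariness.** For two independent runs, convexity of $\mathcal K$ gives
$$\mathbb E_P(\hat h-\hat h')^2=2\Big(L(\hat h)+L(\hat h')-2L\big(\tfrac{\hat h+\hat h'}2\big)\Big)\le2(\mathcal E+\mathcal E').$$
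So $\mathbb E_P\operatorname{Var}\hat h(X)\le4\gamma$. Since $|f-\hat h|\le1/M$,
$$\mathsf{Arb}(\mathcal T,P)\le\mathbb E\,\mathbb E_P(f-\mathbb E\hat h)^2\le2/M^2+8\gamma\le4/M^2.$$

**Multiaccuracy.** Let $\psi$ be either some $c\in\overline{\mathcal C}$ or $-\rho_t(\hat h)$ for some $t\in G$. Let $U$ be the corresponding update. Clipping does not increase $L$, and multiplying by $1-\gamma$ increases it by at most $2\gamma$. Hence
$$L(\hat h)-\mathcal E\le L\big((1-\gamma)U\hat h\big)\le L(\hat h)-2\eta\,\mathbb E_P[\psi(Y-\hat h)]+\eta^2+2\gamma .$$
Because $\eta^2=\gamma$, all these $\psi$ simultaneously satisfy
$$\mathbb E_P[\psi(Y-\hat h)]\le\xi:=\frac{\mathcal E+3\gamma}{2\eta},\qquad\text{where }\ \mathbb E\,\xi\le\frac5{2M^2}.\tag{6}$$
Taking $\psi=\pm c$ and accounting for the rounding gives $\mathsf{MA}\le\frac5{2M^2}+\frac1M\le\frac3M$.

**Overconfidence.** Let $\varphi:[0,1]\to[-1,1]$ be non-increasing. Put $s_t(v)=1$ for $v\ge t$ and $s_t(v)=-1$ otherwise. The function $\varphi(f)$ is a non-increasing step function of $\hat h$ with jumps in $G_J$. Therefore
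$$\varphi(f)=\alpha-\sum_{t\in G_J}\alpha_t\,s_t(\hat h),\qquad\alpha_t\ge0,\qquad|\alpha|+\sum_t\alpha_t\le1 .$$
Here $\alpha$ is the average of the first and last values, and $2\alpha_t$ is the size of the jump at $t$.

We have $|s_t-\rho_t|\le1$, and $s_t(v)=\rho_t(v)$ whenever $|v-t|\ge\eta$. By (6),
$$\mathbb E_P[\varphi(f)(Y-f)]\le\xi+P\big(|\hat h(X)-t|<\eta\text{ for some }t\in G_J\big)+\frac1M .$$
The right side does not depend on $\varphi$. At most two points of $G$ lie at distance less than $\eta$ from $\hat h(X)$, and each belongs to $G_J$ with probability $1/M$. Taking expectations gives $\mathsf{Over}\le\frac5{2M^2}+\frac3M\le\frac5M$. ∎

### C.2 Proof of Corollary 5.2

Put $\varphi(v)=\partial\ell(a_\ell(v))\in[-1,1]$. Adding the optimality inequalities for $a_\ell(v)$ and $a_\ell(v')$ gives $(v-v')(\varphi(v)-\varphi(v'))\le0$. So $\varphi$ is non-increasing.

For every action $a$ and score $v$,
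$$\ell(a,y)=\big[\ell(a,0)+v\,\partial\ell(a)\big]+(y-v)\,\partial\ell(a).$$
The bracket is minimized by $a_\ell(v)$. Taking $v=f(X)$, we get
$$\ell(a_\ell(f(X)),Y)-\ell(h(X),Y)\le(Y-f(X))\big(\varphi(f(X))-\partial\ell(h(X))\big).$$
The expected supremum of the regret is thus at most $\mathsf{Over}+\mathsf{MA}\le8/M$. ∎

### C.3 Proof of Theorem 5.3

Part 1 follows from Theorem 5.1, since $\mathsf{Bias}_\varphi\le\mathsf{Over}$ for non-increasing $\varphi$.

For part 2, continuity gives $0<a<b<1$ with $\varphi(a)<\varphi(b)$. Put
$$\tau=\tfrac12\big(\varphi(b)-\varphi(a)\big)\in(0,1],\qquad\psi=\varphi-\tfrac12\big(\varphi(a)+\varphi(b)\big),\qquad\nu=\min(a,1-b).$$
Then $\psi(b)=\tau$, $\psi(a)=-\tau$ and $|\psi|\le2$. By (4), there is a $(\tau/6,1)$-isolated sequence $x_1,\dots,x_N$ with $N=\lfloor e^{\tau^2k/144}\rfloor$.

Let $\mathcal T$ meet the requirement. Fix $g\in\{\pm1\}^N$, define $y_i$ and $P_q$ as in Appendix A.4, and write $m_i=\bar f_{P_q}(x_i)$. Set
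$$\pi_i^{j,t}(q)=(y_i-m_i)\big(\psi(m_i)+3t\,g_jc_j(x_i)\big),\qquad
r_i(q)=\begin{cases}m_i-b&\text{if }g_i=1,\\ a-m_i&\text{if }g_i=-1.\end{cases}$$

**Payoffs at an equilibrium.** By uniform continuity and boundedness, there is a constant $K$, depending only on $\varphi,a,b$, such that
$$|(y-v)\varphi(v)-(y-v')\varphi(v')|\le\nu\tau/4+K(v-v')^2$$
for all $y\in\{0,1\}$ and $v,v'\in[0,1]$. Apply this with $v=m_i$ and $v'=f(x_i)$, and take expectations. The constant shift in $\psi$ contributes at most $\mathsf{MA}$, and the term in $c_j$ contributes at most $3\,\mathsf{MA}$. Thus
$$\langle q,\pi^{j,t}(q)\rangle\le\mathsf{Bias}_\varphi+\nu\tau/4+K\,\mathsf{Arb}+4\,\mathsf{MA}\le\nu\tau/4+(K+5)\varepsilon .$$
Choose $\varepsilon<\nu\tau/(4(K+5))$. Then every coordinate of $\pi^{j,t}$ is below $\nu\tau/2$ at an equilibrium.

**Condition (a).** Suppose $i\ge j$ and $r_i(q)=0$. Then $g_i(y_i-m_i)\ge\nu$ and $g_i\psi(m_i)=\tau$. Also $3t\,g_ig_jc_j(x_i)\ge-\tau/2$. So $\pi_i^{j,t}(q)\ge\nu\tau/2$, and $q$ is not an equilibrium.

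**Condition (b).** Suppose $r_j(q)\le0$. Then $g_j(y_j-m_j)\ge\nu$ and $g_j\psi(m_j)+3\ge1$. So $\pi_j^{j,1}(q)\ge\nu$, and $q$ is not an equilibrium of $\pi^{j,1}$.

**Conclusion.** For every $g$, Lemma A.1 gives a population with $g_i\big(m_i-\frac{a+b}2\big)>\frac{b-a}2$ for all $i$. Lemma A.2 yields $H(n/N)\ge(b-a)^2/8$. Hence $n/N$ is bounded below by a positive constant depending only on $\varphi$, and $n=2^{\Omega(k)}$. ∎
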